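\documentclass[10pt]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}{\mathds{1}}

\title[Large deviation inequalities without chaining]{\bf Explicit large deviation inequalities for Vapnik--Chervonenkis classes without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof, with smaller constants, of Aistleitner's explicit large deviation inequality for empirical processes indexed by a Vapnik--Chervonenkis class of sets. It uses neither covering numbers nor chaining. The expected supremum is controlled by a recursion in the sample size, which comes from rotating pairs of random signs through $45^\circ$.
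\end{abstract}

\maketitle

\section{Introduction and statement of results} \label{sec:int}

Let $(\mathbb{X},\mathcal{X},\p)$ be a probability space, and let $\xi_1,\xi_2,\dots$ be independent random points of $\mathbb{X}$ with distribution $\p$. Given a countable family $\mathcal{C} \subset \mathcal{X}$, we are interested in the size of
$$
Z = \sup_{C \in \mathcal{C}} \left| \sum_{i=1}^n \left( \ind_C(\xi_i) - \p(C) \right) \right|,
$$
which is $\sqrt{n}$ times the supremum norm of the empirical process indexed by $\mathcal{C}$. A finite set $A \subset \mathbb{X}$ is \emph{shattered} by $\mathcal{C}$ if all its subsets are of the form $A \cap C$ with $C \in \mathcal{C}$. We call $\mathcal{C}$ a \emph{Vapnik--Chervonenkis class} (VC class) of index $d$ if the largest shattered sets have $d$ elements. For such a class $Z$ is typically of order at most $\sqrt{dn}$. The following numerically explicit form of this fact is the main theorem of Aistleitner's paper~\cite{ais}.

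\begin{theorem}[{\cite[Theorem 1]{ais}}] \label{th1}
If $\mathcal{C}$ is a countable VC class of index $d \geq 1$, then for all $n \geq 1$ and all $\eta, x>0$
$$
\Pr \left( Z \geq 1015(1+\eta) d \left(1+ \sqrt{1+\frac{2n}{1015 d}} \right) + 2 \sqrt{n x} + \left(2.5+32\eta^{-1}\right) x \right) \leq 2 e^{-x}.
$$
\end{theorem}

The purpose of this note is to give a simple proof of Theorem~\ref{th1}. What we actually prove is the following stronger inequality.

\begin{theorem} \label{th2}
If $\mathcal{C}$ is a countable VC class of index $d \geq 1$, then for all $n \geq 1$ and all $x>0$
$$
\Pr \left( Z \geq 30\sqrt{2dn} + \sqrt{nx/2} \right) \leq 2 e^{-x}.
$$
\end{theorem}

The difficulty in such results is to avoid the factor $\sqrt{\log(en/d)}$ produced by the union bound of Vapnik and Chervonenkis~\cite{vc}. This was achieved in the work of Dudley~\cite{dud}, Talagrand~\cite{tal94} and Haussler~\cite{hauss}. The proof in~\cite{ais} combines Haussler's packing bound, a chaining estimate from~\cite{blm}, and Massart's version~\cite{mas} of Talagrand's concentration inequality. The simplest earlier route known to us is the textbook one; see~\cite[Chapters 2--4]{dl} and~\cite[Section 8.3]{ver}. Besides symmetrization, the Sauer--Shelah lemma and McDiarmid's inequality, it has three further steps: a bound for the covering numbers of a VC class (proved by a separate random sampling argument), a maximal inequality for subgaussian variables, and chaining along a sequence of nets. The elementary treatment of Csik\'os and Mustafa~\cite{cm} also rests on packings and chaining, and the recent work~\cite{ahmw} refines the same tools.

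We keep symmetrization, the Sauer--Shelah lemma and McDiarmid's inequality, and replace the three further steps by one Taylor expansion. The idea is as follows. A pair of random signs is a random vertex of the square $(\pm1,\pm1)$. After a rotation through $45^\circ$ the vertices are $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$. Rotating $n$ pairs therefore turns a randomly signed sum over $2n$ sample points into $\sqrt2$ times such a sum over $n$ points. The rotation preserves all moments up to order three, so it hardly changes the expected supremum. Thus doubling the sample multiplies the expected supremum by at most $\sqrt{2}$, up to an error of lower order, and the bound $\sqrt{dn}$ follows by iteration.

The technique by which we estimate the error is well known. It is Lindeberg's replacement method~\cite{lind}, applied to the smooth maximum $\log \sum \exp$ as in Chatterjee~\cite{chat}. Related comparisons of Rademacher and Gaussian averages are due to Talagrand~\cite{tal02} and Sharma~\cite{sha}. Chernozhukov, Chetverikov and Kato~\cite{cck} use the smooth maximum for empirical processes, with entropy bounds as an input. Repeated subsampling is also a familiar device in discrepancy theory~\cite{mww}; in~\cite{cm} it yields the bound with the logarithm, which is then removed by chaining. To our knowledge, what is new here is the comparison of the sample sizes $2n$ and $n$ by a rotation, and the observation that this alone removes the logarithm.

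\section{An application to information-based complexity: point sets of small discrepancy} \label{sec:ibc}

In Quasi-Monte Carlo integration one looks for points $x_1,\dots,x_n \in \mathbb{X}$ whose \emph{discrepancy}
$$
D_n^{(\mathcal{C},\p)}(x_1,\dots,x_n) = \sup_{C \in \mathcal{C}} \left| \frac1n \sum_{i=1}^n \ind_C(x_i) - \p(C) \right|
$$
is at most a given $\ve$. Heinrich, Novak, Wasilkowski and Wo\'zniakowski~\cite{hnww} showed that $O(d\ve^{-2})$ points suffice, and \cite[Theorem 3]{ais} gives the explicit bound $2576\, d(1+\ve)\ve^{-2}$. Theorem~\ref{th2} recovers this application as well.

\begin{theorem} \label{th3}
Let $\mathcal{C}$ be a countable VC class of index $d \geq 1$, let $\ve \in (0,1)$, and let $n = \lceil 1936\, d \ve^{-2} \rceil$. Then there are points $x_1,\dots,x_n \in \mathbb{X}$ with $D_n^{(\mathcal{C},\p)}(x_1,\dots,x_n) \leq \ve$.
\end{theorem}

From now on $d \geq 1$ is an integer, and $\mathcal{C} \subset \mathcal{X}$ is a non-empty countable VC class of index at most $d$. All logarithms are natural.

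\section{McDiarmid's concentration inequality and the Sauer--Shelah lemma} \label{sec:tools}

The proofs of the theorems rely on two quoted results, both classical and elementary.

\begin{lemma}[McDiarmid~\cite{mcd}; see also {\cite[Theorem 6.2]{blm}}] \label{lem:mcd}
Let $F:\mathbb{X}^n \to \mathbb{R}$ be a measurable function whose value changes by at most $1$ when a single argument is changed. Then $Y = F(\xi_1,\dots,\xi_n)$ satisfies
$$
\Pr\left( Y \geq \E Y + \sqrt{nx/2} \right) \leq e^{-x} \qquad \text{for all } x>0.
$$
\end{lemma}

\begin{lemma}[Sauer~\cite{sau}, Shelah~\cite{she}; see also {\cite[Section 8.3]{ver}}] \label{lem:sauer}
If $m \geq d$ and $x_1,\dots,x_m \in \mathbb{X}$, then the set $\{(\ind_C(x_1),\dots,\ind_C(x_m)):~C \in \mathcal{C}\}$ has at most $(em/d)^d$ elements.
\end{lemma}

\section{The expected value of the supremum} \label{sec:mean}

Let $U = (U_1,\dots,U_n)$ and $U' = (U_1',\dots,U_n')$ be random vectors in $\mathbb{R}^{2n}$, made up of independent two-dimensional blocks. Each $U_i$ is uniformly distributed on the four points $(\pm1,\pm1)$, and each $U_i'$ on the four points $(\pm\sqrt2,0)$, $(0,\pm\sqrt2)$.

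\begin{lemma} \label{lem:rot}
For every non-empty $V \subset \{0,1\}^{2n}$ and every $s>0$,
$$
\E \max_{v \in V} \langle U,v\rangle \leq \E \max_{v \in V} \langle U',v\rangle + \frac{\log |V|}{s} + \frac{n s^3}{8}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
The function $\Phi(w) = \log \sum_{v \in V} e^{\langle w,v\rangle}$ lies between $\max_v \langle w,v\rangle$ and $\max_v \langle w,v\rangle + \log|V|$. So it suffices to show that
\begin{equation} \label{goal}
\E\, \Phi(sU) - \E\, \Phi(sU') \leq n s^4/8.
\end{equation}

Fix $w,u \in \mathbb{R}^{2n}$, and put $\varphi(t) = \Phi(w+tu)$. Then $\varphi(t+h) - \varphi(t) = \log \E e^{hW}$, where $W = \langle u,v\rangle$ and $v$ is drawn from $V$ with probability proportional to $e^{\langle w+tu,v\rangle}$. Hence $\varphi^{(4)}(t)$ is the fourth cumulant $\mu_4 - 3\mu_2^2$ of $W$, where $\mu_j = \E (W - \E W)^j$. The values of $W$ lie in an interval of length $\ell = \|u\|_1$, so $\mu_2 \leq \ell^2/4$ and $\mu_2^2 \leq \mu_4 \leq \ell^2 \mu_2$. Consequently
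$$
-\ell^4/8 \leq -2\mu_2^2 \leq \varphi^{(4)}(t) \leq \mu_2(\ell^2 - 3\mu_2) \leq \ell^4/12.
$$
If $T_w$ denotes the third-order Taylor polynomial of $u \mapsto \Phi(w+u)$ at $0$, it follows that
\begin{equation} \label{taylor}
|\Phi(w+u) - T_w(u)| \leq \frac{\|u\|_1^4}{8 \cdot 4!} = \frac{\|u\|_1^4}{192}.
\end{equation}

Now pass from $sU$ to $sU'$ by replacing one block at a time. In step $i$, condition on
$$
w = s(U_1',\dots,U_{i-1}',0,U_{i+1},\dots,U_n),
$$
and apply~\eqref{taylor} with $u$ equal to $sU_i$ or $sU_i'$ in block $i$ and to zero elsewhere. Both $U_i$ and $U_i'$ are symmetric about the origin and have the identity as covariance matrix. Thus their moments agree up to order three, and $T_w(u)$ has the same expectation in both cases. Since $\|U_i\|_1 = 2$ and $\|U_i'\|_1 = \sqrt2$, step $i$ changes the expectation of $\Phi$ by at most $(16+4)s^4/192 \leq s^4/8$. Summing over $i$ gives~\eqref{goal}.
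\end{proof}

Let $r_1,r_2,\dots$ be independent uniform random signs, independent of the $\xi_i$, and set
$$
R_n = \E \sup_{C \in \mathcal{C}} \sum_{i=1}^n r_i \ind_C(\xi_i).
$$
Each sum is at most the number of positive signs, so $R_n \leq n/2$. Moving the expectation over $r_{n+1}$ inside the supremum shows that $R_{n+1} \geq R_n$.

\begin{proposition} \label{prop}
For all $n \geq 1$ we have $R_n \leq 15\sqrt{2dn}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take $U$ and $U'$ independent of the $\xi_i$, apply Lemma~\ref{lem:rot} to
$$
V = \{(\ind_C(\xi_1),\dots,\ind_C(\xi_{2n})):~C \in \mathcal{C}\},
$$
and average over the $\xi_i$. The left-hand side becomes $R_{2n}$. The vector $U'$ selects one point from each pair $\xi_{2i-1},\xi_{2i}$ and gives it the weight $\pm\sqrt2$. Given the selection, the $n$ selected points are independent with distribution $\p$, and they carry independent uniform signs. So the first term on the right becomes $\sqrt2 R_n$. By Lemma~\ref{lem:sauer} we obtain
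\begin{equation} \label{rec}
R_{2n} \leq \sqrt2\, R_n + \frac{d \log(2en/d)}{s} + \frac{ns^3}{8} \qquad \text{for } 2n \geq d,~s>0.
\end{equation}

Put $a_k = R_{2^k d}/(2^{k/2} d)$. The bound $R_n \leq n/2$ gives $a_k \leq 2$ for $0 \leq k \leq 4$. For $k \geq 5$, inequality~\eqref{rec} with $2n = 2^k d$ and $s = 2^{1-k/4}$ reads
$$
a_k \leq a_{k-1} + g(k), \qquad \text{where} \qquad g(t) = 2^{-t/4} \left( 1 + \frac{t \log 2}{2} \right).
$$
The function $g$ is decreasing for $t \geq 2/\log 2$, so for integers $K \geq 4$
\begin{equation} \label{tail}
\sum_{k > K} g(k) \leq \int_K^\infty g(t)\,dt = 2^{-K/4} \left( \frac{12}{\log 2} + 2K \right).
\end{equation}
For $K=4$ the right-hand side is $4 + 6/\log 2 < 13$. Therefore $a_k \leq 15$ for all $k \geq 0$.

If $n \geq d$, choose $k \geq 0$ with $n \leq 2^k d < 2n$. Then $R_n \leq R_{2^k d} \leq 15 \cdot 2^{k/2} d \leq 15\sqrt{2dn}$. If $n<d$, the claim follows from $R_n \leq n/2$.
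\end{proof}

\section{Proof of Theorems~\ref{th1},~\ref{th2} and~\ref{th3}} \label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th2}]
We have $Z = \max(Z^+,Z^-)$, where
$$
Z^\pm = \sup_{C \in \mathcal{C}} \left( \pm \sum_{i=1}^n \left( \ind_C(\xi_i) - \p(C) \right) \right).
$$
We symmetrize in the usual way. Let $(\xi_i')$ be an independent copy of $(\xi_i)$. By Jensen's inequality, and because $\xi_i$ and $\xi_i'$ may be interchanged for any set of indices $i$,
\begin{equation} \label{sym}
\E Z^\pm \leq \E \sup_{C \in \mathcal{C}} \sum_{i=1}^n \left( \ind_C(\xi_i) - \ind_C(\xi_i') \right) = \E \sup_{C \in \mathcal{C}} \sum_{i=1}^n r_i \left( \ind_C(\xi_i) - \ind_C(\xi_i') \right) \leq 2R_n.
\end{equation}
Thus $\E Z^\pm \leq 30\sqrt{2dn}$ by Proposition~\ref{prop}. Changing one of the $\xi_i$ changes $Z^\pm$ by at most $1$. By Lemma~\ref{lem:mcd}, each of the two events $Z^\pm \geq 30\sqrt{2dn} + \sqrt{nx/2}$ has probability at most $e^{-x}$.
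\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The threshold in Theorem~\ref{th1} exceeds $\sqrt{1015}\sqrt{2dn} + 2\sqrt{nx}$. Since $1015 > 30^2$, it exceeds the threshold in Theorem~\ref{th2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Apply Theorem~\ref{th2} with $x = 0.72 > \log 2$. With positive probability we have $Z \leq (30\sqrt2 + 0.6)\sqrt{dn} \leq 44\sqrt{dn} \leq \ve n$, and any such outcome provides the required points.
\end{proof}

We close with two remarks which are not needed for the proofs above.\\

\emph{Remark 1:} The constants improve if the recursion is started later. The standard bound $\E \max_{a \in A} \sum_i r_i a_i \leq \sqrt{2\log|A|}\, \max_{a \in A}\|a\|_2$ for finite $A \subset \mathbb{R}^n$ (see~\cite[Section 2.5]{blm}), applied to the vectors $(\ind_C(\xi_i) - 1/2)_{i \leq n}$, gives $a_k \leq \sqrt{(1+k\log 2)/2} < 3.41$ for $k \leq 32$. For $K=32$ the right-hand side of~\eqref{tail} is less than $0.32$. Hence $a_k < 4$ for all $k$. So $30$ may be replaced by $8$ in Theorem~\ref{th2}, and $1936$ by $144$ in Theorem~\ref{th3}.\\

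\emph{Remark 2:} Let $\mathcal{F}$ be a countable class of measurable, $\p$-centered functions with values in $[-1,1]$, whose subgraphs form a VC class of index $d$. For each $t$ the sets $\{f \geq t\}$, $f \in \mathcal{F}$, form a VC class of index at most $d$, and $f = \int_{-1}^1 (\ind_{\{f \geq t\}} - \p(f \geq t))\,dt$. By~\eqref{sym} and Proposition~\ref{prop}, both variables $\sup_{f} \left(\pm \frac12 \sum_{i \leq n} f(\xi_i)\right)$ have expectation at most $30\sqrt{2dn}$. Applying Lemma~\ref{lem:mcd} to them with $x + \log 2$ in place of $x$, we get
$$
\Pr \left( \sup_{f \in \mathcal{F}} \left| \sum_{i=1}^n f(\xi_i) \right| \geq 87\sqrt{dn} + \sqrt{2nx} \right) \leq e^{-x}.
$$
This implies the second inequality of~\cite[Theorem 2]{ais}, the companion result for functions. The first inequality there, which depends on the variances of the functions, is not treated in this note.

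\end{document}
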